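# Mixed finite elements of order beyond 1/2 for elliptic control problems with gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the distributed control of a linear elliptic equation with smooth coefficients on a smooth domain in two or three dimensions. The control and the modulus of the state gradient obey constant bounds, and a Slater condition is assumed. The state equation is discretized by Raviart–Thomas elements of index $k$ on meshes graded towards the boundary. For $k\ge1$ we impose the gradient bound at quadrature points and prove an $L^2$ error bound of order $h^{(k+1)/(k+2)}|\log h|$ for control and state. For $k=0$ we impose it on local averages and obtain $h^{2/3}|\log h|$. The meshes have $O(h^{-d})$ elements for every $k$ if $d=2$, and for $k\le1$ if $d=3$. Nothing is assumed about the active set or the multiplier.

**Mathematics Subject Classification:** 49J20, 49M25, 65N15, 65N30

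**Keywords:** Elliptic optimal control, gradient constraints, mixed finite elements, graded meshes, error estimates

## 1 Introduction

Pointwise bounds on a temperature gradient are a common way of limiting thermal stresses when a cooling process is optimized. The associated Lagrange multiplier is in general only a measure, and the available error estimates are correspondingly weak. For the model problem (2.2) below, Deckelnick, Günther and Hinze [5] use the lowest order Raviart–Thomas element on quasi-uniform meshes. They bound the $L^2$ errors of control and state by $Ch^{1/2}|\log h|^{1/2}$.

We show that the same problem, under the same hypotheses on the data, can be approximated to any order below one. To achieve this we change the discretization. The mesh is graded towards $\partial\Omega$, and we either average the discrete gradient over several elements or raise the index $k$ of the Raviart–Thomas space. Theorem 4.1 states that, for small $h$,

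$$
\|u-u_h\|+\|y-y_h\|\le C|\log h|\cdot
\begin{cases}
h^{2/3}, & k=0,\\
h^{(k+1)/(k+2)}, & k\ge1 .
\end{cases}
$$

The gain persists when the error is measured against the number $N$ of elements. Up to logarithms, the rate $N^{-1/4}$ of [5] in two dimensions improves to any rate short of $N^{-1/2}$. In three dimensions $N^{-1/6}$ improves to $N^{-1/4}$.

The proof rests on a mollifier whose radius is about $\sqrt{\tau(\operatorname{dist}(x,\partial\Omega)+\tau)}$. It preserves the control bounds, and it increases the cost and the maximum of the state gradient by at most $C\tau|\log\tau|^2$. In the interior this is almost the square of the radius. The estimate holds even when the constraint is active on the boundary.

We now describe earlier work. The continuous problem is analyzed by Casas and Fernández [4]. Günther and Hinze [10] and Ortner and Wollner [13] treat conforming elements with an $L^r$ control cost, and Wollner [17] treats nonsmooth polygons. A survey with a further bound is given in [6]. In one dimension and without control bounds, Brenner, Sung and Wollner [1] prove first order convergence and leave the higher dimensional case open.

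Several of our tools have predecessors. Comparing costs by means of a Slater point, without multipliers, follows [13]. Averages of translates serve as comparison functions in Frehse's regularity theory [9] and in the error analysis of total variation problems [16]. Mollifiers of variable radius go back to Burenkov [3], see also [11], and an inward shift is used in [8]. Our meshes are milder versions of the boundary concentrated meshes of Pfefferer and Winkler [14]. Lemma 3.2 adapts the local energy and duality technique of Schatz and Wahlbin [15] and Demlow [7].

We know of no earlier a priori estimate of order greater than $1/2$ for problem (2.2) in two or three dimensions.

## 2 Mathematical setting

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded smooth domain. Let $A$ be a smooth, symmetric, uniformly positive definite matrix field on $\bar\Omega$, and let $a_0\ge0$ be smooth. We write $y=Gu$ for the solution of

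$$
\mathcal Ay:=-\operatorname{div}(A\nabla y)+a_0y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}
$$

The norms of $L^2(\Omega)$ and $L^\infty$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. Recall that $\|Gu\|_{H^2}\le C\|u\|$.

Given $\alpha,\delta>0$, real numbers $a<b$ and $y_0\in L^2(\Omega)$, put $K=\{u\in L^2(\Omega): a\le u\le b\}$. The control problem is

$$
\min_{u\in K}J(u)=\frac12\|Gu-y_0\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad\|\nabla Gu\|_\infty\le\delta, \tag{2.2}
$$

where vectors are measured in the Euclidean norm. As in [5], we assume that

$$
\|\nabla G\hat u\|_\infty<\delta\quad\text{for some }\hat u\in K. \tag{2.3}
$$

By strict convexity, (2.2) has exactly one solution.

The Green function $\Gamma$ of (2.1) satisfies, by [12],

$$
|D_x^iD_z^j\Gamma(x,z)|\le C|x-z|^{2-d-i-j},\qquad i+j\ge1. \tag{2.4}
$$

Since $D_x^i\Gamma(x,\cdot)$ vanishes on $\partial\Omega$, it follows that

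$$
|D_x^i\Gamma(x,z)|\le C\operatorname{dist}(z,\partial\Omega)\,|x-z|^{1-d-i},\qquad i\ge1. \tag{2.5}
$$

**Length scales.** Fix an integer $k\ge0$. Fix also $\rho\in C^\infty(\bar\Omega)$, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$. For $h>0$ set

$$
\begin{gathered}
m=\max(2,k+1),\qquad \gamma=\frac{m-1}{2m},\qquad \tau=h^{\frac{2m}{m+1}},\qquad L=|\log h|,\\
\sigma=\rho+\tau,\qquad H=h\sigma^\gamma=\tau^{1-\gamma}\sigma^\gamma,\qquad \epsilon=\kappa\sqrt{\tau\sigma},\qquad x^*=x+\tau\nabla\rho(x).
\end{gathered} \tag{2.6}
$$

Here $H$ will be the local mesh size and $\epsilon$ the mollification radius. Throughout, $h$ is sufficiently small. Constants may depend on $k$, but not on $h$ or on the control in $K$.

We have $\operatorname{dist}(x^*,\partial\Omega)\ge c\sigma(x)$ and $\epsilon\le\kappa\sigma$. We can therefore fix $\kappa>0$ so small that, for all $x\in\bar\Omega$,

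- the ball $B_{3\epsilon(x)}(x^*)$ lies in $\Omega$, at distance at least $c\tau$ from $\partial\Omega$;
- $B_{2\epsilon(x)}(x)\subset\Omega$ whenever $\rho(x)\ge\tau$.

The functions $H$ and $\epsilon$ are uniformly Lipschitz, and

$$
h^2\le\tau\le H\le C\min(h,\epsilon),\qquad \epsilon^2\le C\tau,\qquad H^m\le C\tau\epsilon^{m-1},\qquad |D^j\epsilon|\le C\epsilon\sigma^{-j}. \tag{2.7}
$$

We call a function or vector field $w$ *almost Lipschitz* if

$$
|w|\le C,\qquad |w(x)-w(z)|\le CL(|x-z|+\tau)\quad\text{on }\bar\Omega .
$$

For $u\in K$, (2.4) gives $\nabla Gu$ the modulus of continuity $Ct(1+|\log t|)$. Hence $Gu$, $\nabla Gu$ and $A\nabla Gu$ are almost Lipschitz.

**The mollifier.** For $\eta\in C_c^\infty(B_1(0))$ define

$$
S_\eta f(x)=\int\eta(\xi)\,f(x^*+\epsilon(x)\xi)\,d\xi,\qquad x\in\bar\Omega .
$$

This makes sense for distributions $f$ on $\Omega$. Fix a radial $\varphi\in C_c^\infty(B_1(0))$ with $\varphi\ge0$ and $\int\varphi=1$, and put $S=S_\varphi$. The kernel of $S$ is

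$$
\varphi_x(z)=\epsilon(x)^{-d}\varphi\big((z-x^*)/\epsilon(x)\big).
$$

Clearly $S$ preserves constants, maps $K$ into $K$ and does not increase $\|\cdot\|_\infty$.

Differentiation of the kernel, integration by parts and the chain rule give

$$
|D^jS_\eta f|\le C\epsilon^{-j}\|f\|_\infty,\qquad \epsilon S_\eta(\partial_jf)=-S_{\partial_j\eta}f, \tag{2.8}
$$

$$
\partial_iS_\eta f=S_\eta(\partial_if)+\tau\,\partial_{ij}\rho\,S_\eta(\partial_jf)+\partial_i\epsilon\,S_{\xi_j\eta}(\partial_jf), \tag{2.9}
$$

with summation over repeated indices. At a point $x$, only values of $f$ within distance $C\epsilon(x)$ enter (2.8). Subtracting the constant $w(x)$, we thus find for almost Lipschitz $w$

$$
|DSw|+|S_\eta(Dw)|\le CL,\qquad |D^2Sw|+|S_\eta(D^2w)|\le CL/\epsilon. \tag{2.10}
$$

As $\varphi$ is radial, there is $\varphi_1\in C_c^\infty(B_1(0))$ with $\partial_j\varphi_1=-\xi_j\varphi$. Moreover $\epsilon\nabla\epsilon=\frac12\kappa^2\tau\nabla\rho$. For $\eta=\varphi$, formula (2.9) therefore becomes

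$$
\partial_iSf=S(\partial_if)+\tau\,\partial_{ij}\rho\,S(\partial_jf)+\tfrac12\kappa^2\tau\,\partial_i\rho\,S_{\varphi_1}(\Delta f). \tag{2.11}
$$

**Lemma 2.1.** *If $\mathbf w$ is almost Lipschitz, then $S(\operatorname{div}\mathbf w)=\operatorname{div}(S\mathbf w+\mathbf F)+f$, where $\mathbf F$ and $f$ are smooth and*

$$
|\mathbf F|+\sigma|f|\le C\tau L,\qquad |D\mathbf F|\le C\tau^{-2}. \tag{2.12}
$$

*Proof.* Apply (2.11) to $w_i$ and sum over $i$. The middle term is $O(\tau L)$ by (2.10). For the last term, (2.9), (2.10) and (2.7) give

$$
\big|S_{\varphi_1}(\Delta w_i)-\partial_jS_{\varphi_1}(\partial_jw_i)\big|\le C(\tau+|\nabla\epsilon|)L/\epsilon\le CL/\sigma .
$$

The assertion follows with $F_j=-\frac12\kappa^2\tau\,\partial_i\rho\,S_{\varphi_1}(\partial_jw_i)$. The bound on $D\mathbf F$ comes from (2.8). ∎

**Theorem 2.2.** *For every $u\in K$,*

$$
\|GSu-Gu\|_\infty+\|\nabla GSu-S\nabla Gu\|_\infty\le C\tau L^2, \tag{2.13}
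$$

$$
J(Su)\le J(u)+C\tau L^2. \tag{2.14}
$$

*Proof.* Let $y=Gu$ and $\mathbf v=A\nabla y$. Taylor expansion at $x^*$ and $\int\xi\varphi=0$ give $|Sy-y|\le C\tau L$. In the same way, $|Sc-c|\le C\tau$ for a fixed smooth function $c$. For almost Lipschitz $w$ it follows that

$$
|S(cw)-cSw|(x)=\big|(Sc-c)(x)\,w(x)+S[(c-c(x))(w-w(x))](x)\big|\le C\tau L. \tag{2.15}
$$

By (2.11) and (2.10) we also have $|\nabla Sy-S\nabla y|\le C\tau L$.

On $\partial\Omega$ we have $\epsilon=\kappa\tau$, so that $|\nabla Sy-\nabla y|\le C\tau L$ there. Since $y$ vanishes on $\partial\Omega$, the trace of $Sy$ has $C^1$ norm at most $C\tau L$. By (2.8), its $C^2$ norm is at most $C\tau^{-2}$. Extending it constantly along normals and cutting off, we obtain a smooth function $\beta$ on $\bar\Omega$ with the same bounds.

The function $\zeta=GSu-Sy+\beta$ vanishes on $\partial\Omega$. Since $u=-\operatorname{div}\mathbf v+a_0y$, Lemma 2.1 applied to $\mathbf v$ gives $\mathcal A\zeta=\operatorname{div}\mathbf F_1+f_1$, where

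$$
\mathbf F_1=A\nabla Sy-S\mathbf v-\mathbf F-A\nabla\beta,\qquad f_1=S(a_0y)-a_0Sy-f+a_0\beta .
$$

By (2.15) and (2.8), the pair $(\mathbf F_1,f_1)$ again satisfies (2.12).

For $x\in\Omega$ we split

$$
\nabla\zeta(x)=\int_\Omega\nabla_x\Gamma(x,z)\,(\operatorname{div}\mathbf F_1+f_1)(z)\,dz
$$

with a smooth cutoff that equals one on $B_{\tau^3}(x)$ and vanishes outside $B_{2\tau^3}(x)$. The inner part is at most $C\tau^3\tau^{-2}$. In the outer part we integrate the divergence by parts. No boundary term occurs, because $\nabla_x\Gamma(x,\cdot)=0$ on $\partial\Omega$. Using (2.4) for $\mathbf F_1$ and (2.5) for $f_1$, we obtain

$$
|\nabla\zeta(x)|\le C\tau+C\tau L\int_{\Omega\setminus B_{\tau^3}(x)}|x-z|^{-d}\,dz\le C\tau L^2 .
$$

Together with the preceding bounds this proves (2.13).

To prove (2.14), solve a Dirichlet problem for the Laplacian to write $u^2=\operatorname{div}\mathbf w$ with $\mathbf w$ almost Lipschitz. On $\partial\Omega$ we have $|S\mathbf w-\mathbf w|\le C\tau L$, and $\int_\Omega\sigma^{-1}\le CL$. Jensen's inequality and Lemma 2.1 yield

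$$
\|Su\|^2\le\int_\Omega S(u^2)=\int_{\partial\Omega}(S\mathbf w+\mathbf F)\cdot n+\int_\Omega f\le\int_{\partial\Omega}\mathbf w\cdot n+C\tau L^2=\|u\|^2+C\tau L^2 .
$$

The tracking term is controlled by (2.13). ∎

**Lemma 2.3.** *If $u\in K$ and $\rho(x)\ge\tau$, then $|D^jGSu(x)|\le C_jL\,\epsilon(x)^{2-j}$ for all $j\ge2$.*

*Proof.* Let $\pi$ be the first order Taylor polynomial of $GSu$ at $x$. On $B_{\epsilon(x)}(x)$ the function $\epsilon$ is comparable to $\epsilon(x)$, and $|GSu-\pi|\le CL\epsilon^2$. By (2.8), $|D^i\mathcal A(GSu-\pi)|\le C_i\epsilon^{-i}$ on this ball for all $i\ge0$. Rescale to the unit ball and apply interior Schauder estimates. ∎

## 3 Finite element discretization

Let $\mathcal T_h$ be a conforming, uniformly shape regular simplicial triangulation of a polyhedral domain $\Omega_h\subset\Omega$. With $h_T=\operatorname{diam}T$, we require

$$
cH(x)\le h_T\le CH(x)\quad(x\in T\in\mathcal T_h),\qquad \rho\le C\tau^2\ \text{ on }\bar\Omega\setminus\Omega_h. \tag{3.1}
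$$

We also require the nearest point projection $\partial\Omega_h\to\partial\Omega$ to be uniformly bi-Lipschitz. Elements thus have size $h$ in the interior and size $\tau$ at the boundary. The conditions on $\Omega_h$ describe the usual piecewise linear boundary approximation, with the vertices moved inwards by a multiple of $\tau^2$. Integration along normals and the trace theorem give

$$
\|p\|_{L^1(\partial\Omega_h)}\le C\tau^2\|p\|_{W^{2,1}(\Omega)},\qquad p\in H^2(\Omega)\cap H^1_0(\Omega). \tag{3.2}
$$

Let $\mathbf V_h\subset H(\operatorname{div},\Omega_h)$ be the Raviart–Thomas space with local shape functions $P_k^d+xP_k$. Let $Y_h$ consist of the discontinuous piecewise $P_k$ functions, extended by zero to $\Omega$. We denote the $L^2$ projection onto $Y_h$ by $Q$ and apply it componentwise to vectors. For $z\in H_0^1(\Omega)$ we have $\|z-Qz\|\le Ch\|z\|_{H^1}$.

The Raviart–Thomas interpolant $\Pi$ satisfies $\operatorname{div}\Pi=Q\operatorname{div}$, see [2]. Both $\Pi$ and $Q$ are stable in $L^\infty(T)$ on continuous functions. Their errors in $L^q(T)$ are bounded by $Ch_T^j|\cdot|_{W^{j,q}(T)}$ for $1\le j\le k+1$ and $1\le q\le\infty$.

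Write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega_h)$. The discrete state $(y_h,\mathbf v_h)=\mathcal G_h(u)\in Y_h\times\mathbf V_h$ is the unique solution of

$$
(A^{-1}\mathbf v_h,\mathbf w_h)+(y_h,\operatorname{div}\mathbf w_h)=0\quad\forall\,\mathbf w_h\in\mathbf V_h,\qquad \operatorname{div}\mathbf v_h=Q(a_0y_h-u). \tag{3.3}
$$

For $k\ge1$, fix a quadrature rule on the reference simplex that has positive weights, has its nodes in the simplex, and is exact on $P_{2k}$. Denote its nodes and weights on $T$ by $x_{T,i}$ and $c_{T,i}$. Define

$$
M_h(\mathbf v_h)=
\begin{cases}
\max\big\{|S(A^{-1}\mathbf v_h)(x)| : x\text{ a vertex of }\mathcal T_h\big\}, & k=0,\\[2pt]
\max_{T,i}\big|Q(A^{-1}\mathbf v_h)_{|T}(x_{T,i})\big|, & k\ge1 .
\end{cases}
$$

This is well defined because $\operatorname{supp}\varphi_x\subset\Omega_h$. The discrete control problem is

$$
\min_{u\in K}J_h(u)=\frac12\|y_h-y_0\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad(y_h,\mathbf v_h)=\mathcal G_h(u),\quad M_h(\mathbf v_h)\le\delta. \tag{3.4}
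$$

As in [5], no discrete control space is prescribed. The number of state constraints is bounded by a multiple of the number of elements.

Since $1\le m-1\le k+1$, (2.8) and (2.7) provide a constant $C_0$ such that

$$
H\,|Su-QSu|\le CH^m\epsilon^{1-m}\le C_0\tau\quad\text{in }\Omega_h,\qquad u\in K. \tag{3.5}
$$

For the analysis we put

$$
K_h=K\quad(k\ge1),\qquad K_h=\{u\in K: H|u-Qu|\le C_0\tau\text{ in }\Omega_h\}\quad(k=0).
$$

In both cases $S(K)\subset K_h$.

In the next three lemmas $u\in K_h$, and we use the notation

$$
\begin{gathered}
y=Gu,\qquad \mathbf v=A\nabla y,\qquad (y_h,\mathbf v_h)=\mathcal G_h(u),\\
\mathbf e=\mathbf v-\mathbf v_h,\qquad \mathbf e_h=\Pi\mathbf v-\mathbf v_h,\qquad \theta=Qy-y_h,\qquad E=\|\mathbf e\|_{L^\infty(\Omega_h)}.
\end{gathered}
$$

We have $|y|\le C\tau^2$ on $\partial\Omega_h$ and $h_T\ge c\tau$. An inverse estimate therefore shows that

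$$
\big|(A^{-1}\mathbf e,\mathbf w_h)+(\theta,\operatorname{div}\mathbf w_h)\big|=\Big|\int_{\partial\Omega_h}y\,\mathbf w_h\cdot n\Big|\le C\tau\|\mathbf w_h\|_{L^1}\qquad\forall\,\mathbf w_h\in\mathbf V_h. \tag{3.6}
$$

**Lemma 3.1.** *We have*

$$
\|\theta\|_\infty+\|\operatorname{div}\mathbf e_h\|_\infty\le C(E+\tau). \tag{3.7}
$$

*Moreover, for $p\in H^2(\Omega)\cap H_0^1(\Omega)$ and $\boldsymbol\psi\in H^1(\Omega)^d$,*

$$
\begin{aligned}
&\big|(\mathbf e,\nabla p-A^{-1}\boldsymbol\psi)+(\theta,a_0p-\operatorname{div}\boldsymbol\psi)\big|\\
&\qquad\le C\big(|\mathbf e|,|\boldsymbol\psi-\Pi\boldsymbol\psi|\big)+|(u-Qu,p-Qp)|+C\tau(1+E)\mathcal N,
\end{aligned}\tag{3.8}
$$

*where $\mathcal N=\|p\|_{W^{1,1}}+\|\boldsymbol\psi\|_{L^1}+\|HD^2p\|_{L^1}+\|HD\boldsymbol\psi\|_{L^1}$. For $k=0$ the second term on the right may be omitted.*

*Proof.* Let $|\theta|$ attain its maximum on $T$. Choose a multiple $g$ of $\theta 1_T$ with $(\theta,g)=\|\theta\|_\infty$ and $|g|\le Ch_T^{-d}$. Let $\mathbf w$ be the gradient of its Newtonian potential, so that

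$$
\operatorname{div}\mathbf w=g,\qquad |\mathbf w|\le C\big(h_T+\operatorname{dist}(\cdot,T)\big)^{1-d}.
$$

This majorant varies by a bounded factor on each element, since $H$ is Lipschitz. Hence $\|\Pi\mathbf w\|_{L^1}\le C$, and (3.6) with $\mathbf w_h=\Pi\mathbf w$ gives the bound for $\theta$. Further,

$$
\operatorname{div}\mathbf e_h=Q(a_0\theta)+Q\big(a_0(y-Qy)\big).
$$

The last term is $O(h^2)$, because a piecewise constant function may be subtracted from $a_0$. This proves (3.7).

Integration by parts shows that the expression on the left of (3.8) equals

$$
(A^{-1}\mathbf e,\Pi\boldsymbol\psi-\boldsymbol\psi)-\big[(A^{-1}\mathbf e,\Pi\boldsymbol\psi)+(\theta,\operatorname{div}\Pi\boldsymbol\psi)\big]+\int_{\partial\Omega_h}p\,\mathbf e\cdot n+(a_0\theta-\operatorname{div}\mathbf e,p).
$$

By (3.6), the bracket is bounded by $C\tau\mathcal N$. By (3.2) and $\tau\le H$, the boundary integral is bounded by $C\tau E\mathcal N$. By (3.3), the last term equals

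$$
(u-Qu,p-Qp)-\big((I-Q)(a_0y_h),p-Qp\big)-\big(y-Qy,(I-Q)(a_0p)\big).
$$

The last two products are bounded by $Ch^2(1+\|y_h\|_\infty)\mathcal N\le C\tau(1+E)\mathcal N$. For $k=0$ the first product is at most $C\tau\|\nabla p\|_{L^1}$, by the definition of $K_h$. ∎

Since $\mathcal T_h$ is not quasi-uniform, we prove the pointwise estimate that we need.

**Lemma 3.2.** *Let $s\in\{0,\gamma\}$ and $\omega=(\sigma/\tau)^s$. If*

$$
|\mathbf v-\Pi\mathbf v|+H|u-Qu|\le C\tau L\omega\quad\text{in }\Omega_h, \tag{3.9}
$$

*then $|\mathbf e|\le C\tau L\omega$ in $\Omega_h$.*

*Proof.* For $x\in\Omega_h$ and $r>0$ write

$$
B_r=B_r(x)\cap\Omega_h,\quad [f]_r=r^{-d/2}\|f\|_{L^2(B_r)},\quad \omega_r=\Big(\frac{\sigma(x)+r}{\tau}\Big)^s,\quad H_r=h(\sigma(x)+r)^\gamma .
$$

Let $\lambda$ be a large number, to be fixed later. Only constants denoted by $C_\lambda$ depend on it. Put

$$
W=\tau L+\sup\big\{[\mathbf e_h]_r/\omega_r:\ x\in\Omega_h,\ r\ge\lambda H(x)\big\}<\infty .
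$$

For $r\ge\lambda H(x)$ we have

$$
[\mathbf e]_r+[\mathbf e_h]_r+[H(u-Qu)]_r\le CW\omega_r,\qquad \frac{H_r}{r}\le\frac1\lambda+\Big(\frac\tau r\Big)^{1-\gamma}\le2\lambda^{-1/2}. \tag{3.10}
$$

An inverse estimate with $r=\lambda H(x)\le\lambda\sigma(x)$ gives

$$
|\mathbf e|\le C_\lambda W\omega,\qquad E\le C_\lambda\tau^{-s}W. \tag{3.11}
$$

It thus suffices to prove $W\le C\tau L$. Fix $x$ and $r\ge\lambda H(x)$. We may assume $r\le\operatorname{diam}\Omega$, since the quotient defining $W$ decreases for larger $r$.

*Step 1: duality.* Let $g\in L^2(\Omega)$ vanish outside $B_{2r}$, and let it have mean zero if the whole ball $B_{2r}(x)$ lies in $\Omega_h$. We claim that

$$
|(\theta,g)|\le Cr^{1+d/2}\|g\|\Big(W\omega_r\frac{H_r}{r}+\tau L(1+E)\Big). \tag{3.12}
$$

Normalize $\|g\|=r^{-1-d/2}$, so that $\|g\|_{L^1}\le C/r$. Put $p=Gg$ and $\boldsymbol\psi=A\nabla p$. Then $\|p\|_{H^2}\le Cr^{-1-d/2}$, and (2.4) gives $\|\nabla p\|_{L^1(\Omega\cap B_{4r}(x))}\le C$. Furthermore,

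$$
|D^jp(z)|\le C|z-x|^{1-d-j}\qquad\text{for }|z-x|\ge4r,\ j=1,2 .
$$

If $B_{2r}(x)\subset\Omega_h$, this follows from (2.4) and the vanishing mean of $g$. Otherwise $\rho\le Cr$ on $B_{2r}$, and it follows from (2.5). Summation over dyadic annuli gives $\mathcal N\le CL$.

Assign to each element $T$ the smallest $t\in\{4r,8r,16r,\dots\}$ with $\operatorname{dist}(x,T)<t$. The elements belonging to $t$ satisfy $h_T\le CH_t$, so they lie in $\bar B_{2t}$ when $\lambda$ is large. On their union, the $L^2$ norms of $D\boldsymbol\psi$ and $D^2p$ are at most $Ct^{-1-d/2}$.

In (3.8) we use first order approximation for $\boldsymbol\psi$ and, if $k\ge1$, second order approximation for $p$. By (3.10), the corresponding terms are bounded by

$$
CW\sum_t\omega_t\frac{H_t}{t}\le CW\omega_r\frac{H_r}{r}\sum_t\Big(\frac tr\Big)^{s+\gamma-1}\le CW\omega_r\frac{H_r}{r},
$$

because $s+\gamma\le2\gamma<1$. The left-hand side of (3.8) is $|(\theta,g)|$, so (3.12) follows.

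*Step 2: local energy estimate.* Take a smooth cutoff $0\le\chi\le1$ with $\chi=1$ on $B_r(x)$, support in $B_{2r}(x)$, and $|\nabla\chi|\le C/r$. Put

$$
\mathbf w_h=\Pi(\chi\mathbf e_h),\qquad g=\operatorname{div}(\chi\mathbf e_h),
$$

and extend $g$ by zero. Then $g$ is admissible in Step 1, $(\theta,\operatorname{div}\mathbf w_h)=(\theta,g)$, and $\mathbf w_h$ vanishes outside $B_{3r}$. Subtracting a constant from $\chi$ on each element gives

$$
\|\chi\mathbf e_h-\mathbf w_h\|_{L^2(T)}\le C\frac{h_T}{r}\|\mathbf e_h\|_{L^2(T)} .
$$

By (3.7) and (3.10), $\|g\|\le Cr^{d/2-1}(W\omega_r+rE)$. Now write

$$
(A^{-1}\mathbf e_h,\chi\mathbf e_h)=(A^{-1}(\Pi\mathbf v-\mathbf v),\chi\mathbf e_h)+(A^{-1}\mathbf e,\chi\mathbf e_h-\mathbf w_h)+(A^{-1}\mathbf e,\mathbf w_h).
$$

We estimate the first two terms by (3.9) and (3.10), and the third by (3.6) and (3.12). The result is

$$
[\mathbf e_h]_r^2\le C\omega_r^2\big(\tau LW+\lambda^{-1/2}W^2\big)+C(W\omega_r+rE)\Big(W\omega_r\frac{H_r}{r}+\tau L(1+E)\Big).
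$$

From (3.11) and $s\le\gamma<\frac12$ we have

$$
rE\le C_\lambda W\omega_r,\qquad H_rE\le C_\lambda hW\omega_r,\qquad \tau E\le C_\lambda\tau^{1/2}W .
$$

Divide by $\omega_r^2\ge1$, take the supremum and use $h\le\tau^{1/2}$. This gives

$$
W^2\le C_\lambda\tau LW+\big(C\lambda^{-1/2}+C_\lambda\tau^{1/2}L\big)W^2 .
$$

We first fix $\lambda$ large and then take $h$ small. It follows that $W\le C\tau L$. ∎

**Lemma 3.3.** *For every $u\in K_h$,*

$$
|\mathbf e|\le CLH\ \text{ in }\Omega_h,\qquad \|\theta\|\le C\tau L,\qquad \|S(A^{-1}\mathbf e)\|_\infty\le C\tau L^2. \tag{3.13}
$$

*With the linear functional $\ell(u)=\int_\Omega y_0\,(Gu-QGu)$ we also have*

$$
|J_h(u)-J(u)-\ell(u)|\le C\tau L. \tag{3.14}
$$

*Proof.* Since $\mathbf v$ is almost Lipschitz, $|\mathbf v-\Pi\mathbf v|\le CLH$. For $s=\gamma$ we have $\tau\omega=H$, so Lemma 3.2 gives the first bound. In particular $E\le ChL$.

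Taking $p=G\theta$ and $\boldsymbol\psi=A\nabla p$ in (3.8), we obtain $\|\theta\|^2\le C(hE+h^2+\tau)\|\theta\|$. This gives the second bound.

For the third, fix $x\in\bar\Omega$ and a unit vector $\nu$, and put

$$
p=-G\operatorname{div}(\varphi_x\nu),\qquad \boldsymbol\psi=A\nabla p-\varphi_x\nu,\qquad R(z)=\epsilon(x)+|z-x^*| .
$$

Then $\operatorname{div}\boldsymbol\psi=a_0p$, so the left-hand side of (3.8) is $|\nu\cdot S(A^{-1}\mathbf e)(x)|$. We have

$$
|D^{j+1}p|+|D^j\boldsymbol\psi|\le C_jR^{-d-j},\qquad j\ge0 .
$$

Outside $B_{2\epsilon(x)}(x^*)$ this follows from (2.4) and the representation $p(z)=\int\nabla_{z'}\Gamma(z,z')\cdot\nu\,\varphi_x(z')\,dz'$. The same representation gives $|p|\le C\epsilon(x)^{1-d}$ everywhere. Scaled interior estimates on $B_{3\epsilon(x)}(x^*)$ then cover the remaining points.

Since $\epsilon$ is Lipschitz, $H\le C\epsilon\le CR$. Consequently $R$ varies by a bounded factor on each element, and $\mathcal N\le C\int_\Omega R^{-d}\le CL$. By (2.7), $H^m\le C\tau R^{m-1}$. As $k+2\ge m$, we find

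$$
|\mathbf e|\,|\boldsymbol\psi-\Pi\boldsymbol\psi|\le CL\,(H/R)^{k+2}R^{1-d}\le C\tau LR^{-d}.
$$

For $k\ge1$ we also have $|p-Qp|\le CH^mR^{1-d-m}\le C\tau R^{-d}$. Integrating these bounds in (3.8) completes the proof of (3.13).

Finally, $y-y_h=(y-Qy)+\theta$ gives

$$
J_h(u)-J(u)-\ell(u)=\tfrac12\|y-y_h\|^2-\|y-Qy\|^2-(y-y_0,\theta),
$$

and (3.14) follows. ∎

We can now compare the continuous and discrete constraints in both directions.

**Lemma 3.4.**

*(i) If $u\in K$ and $(y_h,\mathbf v_h)=\mathcal G_h(Su)$, then $M_h(\mathbf v_h)\le\|\nabla Gu\|_\infty+C\tau L^2$.*

*(ii) If $u\in K_h$ and $(y_h,\mathbf v_h)=\mathcal G_h(u)$, then $\|S\nabla Gu\|_\infty\le M_h(\mathbf v_h)+C\tau L^2$.*

*Proof.* (i) Let $y=GSu$ and $\mathbf v=A\nabla y$. By (2.13),

$$
\|\nabla y\|_\infty\le\|\nabla Gu\|_\infty+C\tau L^2 .
$$

For $k=0$ the claim now follows from the last bound in (3.13), applied to $Su\in K_h$.

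For $k\ge1$ we have, on every element $T$,

$$
|\mathbf v-\Pi\mathbf v|+|\nabla y-Q\nabla y|\le C\tau L .
$$

Indeed, if $\rho\ge\tau$ on $T$, Lemma 2.3 bounds the left-hand side by $CLH^m\epsilon^{1-m}\le C\tau L$. Otherwise $h_T\le C\tau$, and we use that $\mathbf v$ and $\nabla y$ are almost Lipschitz. In view of (3.5), Lemma 3.2 applies to $Su$ with $s=0$. It gives $|\mathbf v-\mathbf v_h|\le C\tau L$, hence $|Q(A^{-1}\mathbf v_h)-\nabla y|\le C\tau L$. This proves (i).

(ii) Let $y=Gu$, and suppose first that $k=0$. By (3.13), the asserted bound for $|S\nabla y|$ holds at the vertices. By (2.10), $S\nabla y$ differs from its piecewise linear interpolant by at most $CLH^2/\epsilon\le C\tau L$. So the bound holds on $\Omega_h$. It extends to $\bar\Omega$ by (3.1) and $|DS\nabla y|\le CL$.

Now let $k\ge1$. By (3.13) it suffices to estimate $\nu\cdot S(A^{-1}\mathbf v_h)(x)$ for $x\in\bar\Omega$ and $|\nu|=1$. Write $\epsilon=\epsilon(x)$ and

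$$
q=\nu\cdot A^{-1}\mathbf v_h,\qquad q_0=\nu\cdot\nabla y(x).
$$

Let $U$ be the union of the elements that meet $\operatorname{supp}\varphi_x$. These elements satisfy $h_T\le CH(x)$, so $U\subset B_{C\epsilon}(x)$. On $U$, (3.13) and (2.7) give

$$
|q-q_0|+|Qq-q_0|\le CL\epsilon,\qquad |\varphi_x-Q\varphi_x|\le CH(x)^m\epsilon^{-d-m}\le C\tau\epsilon^{-d-1}. \tag{3.15}
$$

Consequently

$$
|Sq(x)-(Q\varphi_x,Qq)|=|(\varphi_x-Q\varphi_x,q-q_0)|\le C\tau L .
$$

Let $\bar q\le M_h(\mathbf v_h)$ be the largest value of $Qq$ at the quadrature nodes of the elements of $U$. We use $\int Q\varphi_x=1$ and the exactness of the quadrature, then $\varphi_x\ge0$, and finally (3.15):

$$
\begin{aligned}
(Q\varphi_x,Qq)-\bar q&=\sum_{T\subset U}\sum_ic_{T,i}\big[Q\varphi_x\,(Qq-\bar q)\big](x_{T,i})\\
&\le\sum_{T\subset U}\sum_ic_{T,i}\big[(Q\varphi_x-\varphi_x)(Qq-\bar q)\big](x_{T,i})\le C\tau L .
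\end{aligned}
$$

This proves (ii). ∎

## 4 Error analysis

**Theorem 4.1.** *Let the data be as in Section 2, including the Slater condition (2.3). Let $k\ge0$ and $m=\max(2,k+1)$, and let $\mathcal T_h$ be the graded triangulations of Section 3. Then there is $h_0>0$ such that (3.4) has a unique solution $u_h$ for $0<h\le h_0$. If $u$ solves (2.2), $y=Gu$ and $(y_h,\mathbf v_h)=\mathcal G_h(u_h)$, then*

$$
\|u-u_h\|+\|y-y_h\|+\|A\nabla y-\mathbf v_h\|_{L^2(\Omega_h)}\le Ch^{\frac m{m+1}}|\log h|,
$$

$$
|J(u)-J(u_h)|\le Ch^{\frac{2m}{m+1}}|\log h|^2 .
$$

*Proof.* Put $\delta_0=\delta-\|\nabla G\hat u\|_\infty>0$ and $t=C_1\tau L^2$, where $C_1$ is sufficiently large. For small $h$ we have $t<1$. Note that $J$ is Lipschitz on $K$ and that $|\ell(w)|\le Ch\|w\|$ for all $w\in L^2(\Omega)$.

We first construct a competitor for the discrete problem. The control $w=(1-t)u+t\hat u$ satisfies $\|\nabla Gw\|_\infty\le\delta-t\delta_0$. By Lemma 3.4(i), $Sw$ is feasible for (3.4). The feasible set of (3.4) is closed, bounded and convex, and $J_h$ is continuous and strictly convex. Hence there is a unique solution $u_h$.

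If $k=0$, replacing $u_h$ by $Qu_h$ on $\Omega_h$ preserves the control bounds and the discrete state, and does not increase the cost. By uniqueness, $u_h=Qu_h$ on $\Omega_h$. Thus $u_h\in K_h$ for every $k$.

Theorem 2.2 gives $J(Sw)\le J(u)+C\tau L^2$ and $\|GSw-Gu\|\le C\tau L^2$. Combining $J_h(u_h)\le J_h(Sw)$ with (3.14), we obtain

$$
J(u_h)+\ell(u_h)\le J(Sw)+\ell(Sw)+C\tau L\le J(u)+\ell(u)+C\tau L^2 .
$$

Therefore

$$
J(u_h)-J(u)\le Ch\|u-u_h\|+C\tau L^2. \tag{4.1}
$$

Next we construct competitors for the continuous problem. Let $\bar u$ be any convex combination of $u$ and $u_h$. The feasibility of $u$ and Lemma 3.4(ii) give $\|S\nabla G\bar u\|_\infty\le\delta+C\tau L^2$. By (2.13),

$$
\|\nabla GS\bar u\|_\infty\le\delta+C\tau L^2,
$$

with $C$ independent of $C_1$. So $(1-t)S\bar u+t\hat u$ is feasible for (2.2), and (2.14) yields

$$
J(u)\le J(S\bar u)+Ct\le J(\bar u)+C\tau L^2. \tag{4.2}
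$$

Choose $\bar u=\frac12(u+u_h)$. The parallelogram identity, (4.2) and (4.1) give

$$
\begin{aligned}
\frac\alpha8\|u-u_h\|^2&\le\frac12J(u)+\frac12J(u_h)-J(\bar u)\\
&\le\frac12\big(J(u_h)-J(u)\big)+C\tau L^2\le Ch\|u-u_h\|+C\tau L^2 .
\end{aligned}
$$

Since $h^2\le\tau$, we conclude that

$$
\|u-u_h\|\le C\sqrt\tau\,L=Ch^{\frac m{m+1}}|\log h| .
$$

By (3.13), applied to $u_h$,

$$
\|Gu_h-y_h\|+\|A\nabla Gu_h-\mathbf v_h\|_{L^2(\Omega_h)}\le ChL .
$$

The bounds for state and flux now follow from $\|G(u-u_h)\|_{H^2}\le C\|u-u_h\|$. The bound for the cost follows from (4.1) and from (4.2) with $\bar u=u_h$. ∎

**Remark 4.2.** By (3.1), the number $N$ of elements is comparable to $\int_\Omega H^{-d}=h^{-d}\int_\Omega\sigma^{-d\gamma}$. Theorem 4.1 therefore gives the following rates, where logarithms are omitted in the last two columns.

| $d$ | $k$ | $N$ | Theorem 4.1 | Bound in [5] |
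|---|---|---|---|---|
| 2 | $0$ | $O(h^{-2})$ | $N^{-1/3}$ | $N^{-1/4}$ |
| 2 | $\ge1$ | $O(h^{-2})$ | $N^{-(k+1)/(2k+4)}$ | $N^{-1/4}$ |
| 3 | $0,1$ | $O(h^{-3})$ | $N^{-2/9}$ | $N^{-1/6}$ |
| 3 | $2$ | $O(h^{-3}L)$ | $N^{-1/4}$ | $N^{-1/6}$ |
| 3 | $\ge3$ | $O(\tau^{-2})$ | $N^{-1/4}$ | $N^{-1/6}$ |

**Remark 4.3.** Theorem 4.1 concerns the schemes (3.4). It does not assert a higher order for the scheme of [5], and we do not claim that its exponents are optimal. The test problem in [5, Section 5], whose optimal control has a jump, contains an additional discontinuous source term in the state equation. It is not of the form (2.2), so the order $1/2$ observed there is consistent with our result.
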